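\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\baselinestretch}{1.2}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A Short Proof of the Strong Asymptotic Properties of Kernel Estimators for Right-Censored NA Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Xu and Xu obtained almost sure approximations for the kernel density and hazard estimators based on right-censored negatively associated (NA) data. We give a short self-contained proof of both results under fewer assumptions. The strong representation of the Kaplan-Meier estimator is not needed. It is replaced by a one-line inequality for monotone weights.
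\end{abstract}

\section{Introduction}

Negative association goes back to Alam and Saxena (1981) and to Joag-Dev and Proschan (1983).

\medskip
\noindent\textbf{Definition} \emph{(Joag-Dev and Proschan, 1983) A sequence $\{T_i;i\ge1\}$ is negatively associated (NA) if
\[
\operatorname{cov}\big(f_1(T_i;i\in B_1),\,f_2(T_j;j\in B_2)\big)\le0
\]
whenever $B_1,B_2$ are disjoint finite index sets, $f_1,f_2$ are both coordinatewise nondecreasing (or both nonincreasing), and the covariance exists.}
\medskip

Many inequalities for independent variables remain valid for NA ones; see Dubhashi and Ranjan (1998) and Shao (2000). For censored NA data, Wu and Chen (2013) proved uniform rates and strong representations for the estimator of Kaplan and Meier (1958) and for the empirical cumulative hazard. Wu et al.\ (2022) and Li et al.\ (2024) treated wider classes of dependent sequences.

The following model is assumed throughout. The survival times $\{T_i;i\ge1\}$ and the censoring times $\{Y_i;i\ge1\}$ are two nonnegative NA sequences, independent of each other. Each $T_i$ has distribution function $F$ with density $f$, and each $Y_i$ has distribution function $G$. One observes
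\[
X_i\triangleq T_i\wedge Y_i\quad\text{and}\quad \delta_i\triangleq I(T_i\le Y_i),\qquad i=1,\ldots,n.
\]
Put
\[
L(x)\triangleq P(X_1\le x),\quad R(x)\triangleq P(X_1\ge x),\quad F_*(x)\triangleq P(X_1\le x,\delta_1=1),
\]
and let $L_n$, $R_n$, $F_{*n}$ be the corresponding sample proportions. Write $\tau_L\triangleq\sup\{x:L(x)<1\}$. The cumulative hazard function is $H\triangleq-\ln(1-F)$. Since $T_1$ and $Y_1$ are independent and $F$ is continuous,
\begin{equation}\label{model}
dF_*(x)=P(Y_1\ge x)\,dF(x)=R(x)\,dH(x),\qquad x<\tau_L.
\end{equation}
The empirical cumulative hazard and the Kaplan-Meier (K-M) estimator are
\begin{equation}\label{est}
\hat H_n(t)\triangleq\int_{[0,t]}\frac{dF_{*n}(x)}{R_n(x)},\qquad
1-\hat F_n(t)\triangleq\hat S_n(t)\triangleq\prod_{x\le t}\big(1-\Delta\hat H_n(x)\big),
\end{equation}
where $\Delta\hat H_n(x)\in[0,1]$ is the jump of $\hat H_n$ at $x$. Ties are allowed.

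Let $k$ be a probability density, and let $b_n>0$ be bandwidths tending to zero. We identify a distribution function with its measure, and for a signed measure $\mu$ we write
\[
K_n\mu(t)\triangleq b_n^{-1}\int k\Big(\frac{t-x}{b_n}\Big)\,d\mu(x).
\]
The kernel estimators of the density and of the hazard function are
\[
\tilde f_n\triangleq K_n\hat F_n\quad\text{and}\quad\tilde h_n\triangleq K_n\hat H_n.
\]
For independent data, estimators of this kind were studied by F\"oldes et al.\ (1981), Mielniczuk (1986), and Diehl and Stute (1988). The last paper approximates them by an ordinary kernel estimator built from the uncensored observations. To describe such approximations, set
\[
f_n\triangleq K_nF,\qquad h_n\triangleq K_nH,\qquad f_n^*\triangleq K_nF_{*n},\qquad \eps_n\triangleq(n^{-1}\ln n)^{1/2},
\]
so that $Ef_n^*=K_nF_*$.

Shi et al.\ (2024) obtained approximations of this type for NA data, with remainder $O(b_n^{-1}\eps_n)$ a.s. Their proof takes the strong representation from Wu and Chen (2013), uses a further lemma on $F_{*n}$ and $L_n$, and estimates five error terms after extracting the leading one.

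Our purpose is to prove their two theorems directly from the definition of NA. Two observations make this short. First, at the rate $b_n^{-1}\eps_n$ no cancellation between the terms is required, so nothing has to be linearized. Second, the passages from the empirical distributions to $\hat H_n$, from $\hat H_n$ to $\hat F_n$, and from these to the kernel estimators are all integrations against monotone weights, so one inequality handles all three. The only result used without proof is the elementary bound of Hoeffding (1963),
\begin{equation}\label{hoeff}
1-p+pe^{\lambda}\le\exp(\lambda p+\lambda^2/8),\qquad 0\le p\le1,\ \lambda>0.
\end{equation}

The individual tools are classical. Lemma 1 is a form of Abel's inequality. Lemma 2 combines the usual exponential bound for NA variables (Dubhashi and Ranjan, 1998) with a union bound of Glivenko-Cantelli type. Decompositions like (\ref{Hid}) go back to Breslow and Crowley (1974), and (\ref{duhamel}) is the Duhamel equation (Gill and Johansen, 1990). Bounding a kernel estimator through the variation of its kernel is the device of Nadaraya (1965); see F\"oldes et al.\ (1981) for censored data. Ba et al.\ (2026) recently obtained the stochastic rate $b_n^{-1}\eps_n$ for uncensored samples from a class containing NA sequences.

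\section{Main results and their proofs}

We begin with two lemmas. Fix $0<\tau<\sigma<\tau_L$ and let $J\triangleq[0,\sigma]$. For a signed measure $\mu$ that is finite on $J$, define
\[
\|\mu\|\triangleq\sup\{|\mu(D)|:\ D\subset J\text{ is an interval}\}.
\]
Each $\mu(D)$ is a difference of two values or left limits of $x\mapsto\mu([0,x])$, so
\begin{equation}\label{norm}
\|\mu\|\le2\sup_{x\in J}|\mu([0,x])|.
\end{equation}
We write $w\mu$ for the measure $w(x)\,d\mu(x)$.

\begin{lemma}
If $w:J\to[0,c]$ is monotone, then $\|w\mu\|\le c\|\mu\|$.
\end{lemma}

\noindent\emph{Proof}~~ For an interval $D\subset J$, Fubini's theorem gives
$\int_Dw\,d\mu=\int_0^c\mu(D\cap\{w>v\})\,dv$, and each $D\cap\{w>v\}$ is an interval.\done

Let $Q$ be the common law of the pairs $(T_i,Y_i)$, and let $Q_n$ be the empirical law of the first $n$ pairs.

\begin{lemma}
Let $A_x\subset[0,\infty)^2$, $x\ge0$, be Borel sets that increase with $x$. Suppose that their indicators $I_{A_x}(u,y)$ are monotone in $u$ and in $y$, with one fixed direction for each variable. Then $\sup_x|Q_n(A_x)-Q(A_x)|=O(\eps_n)$ a.s. In particular,
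\begin{equation}\label{emp}
\|F_{*n}-F_*\|+\|L_n-L\|=O(\eps_n)\quad a.s.
\end{equation}
\end{lemma}

\noindent\emph{Proof}~~ By induction from the definition, NA variables $Z_i$ satisfy $E\prod g_i(Z_i)\le\prod Eg_i(Z_i)$ for bounded $g_i\ge0$ that are monotone in a common direction. Let $A$ be a Borel set whose indicator is monotone in each variable, and let $\eps>0$. Put $\varphi\triangleq\exp(4\eps I_A)$ and $\psi(y)\triangleq E\varphi(T_1,y)$; then $\psi$ is monotone. Apply the product inequality to the $T_i$ with the $Y_i$ held fixed, and then to the $Y_i$. Together with (\ref{hoeff}), this gives
\[
E\prod_{i=1}^n\varphi(T_i,Y_i)\le E\prod_{i=1}^n\psi(Y_i)\le\{E\varphi(T_1,Y_1)\}^n\le\exp\{4n\eps Q(A)+2n\eps^2\}.
\]
Hence, by Markov's inequality,
\begin{equation}\label{tail}
P\{Q_n(A)\ge Q(A)+\eps\}\le e^{-2n\eps^2}.
\end{equation}

For $1\le j\le n$, let $U_j$ be the union of those $A_x$ with $Q(A_x)\le j/n-\eps$, omitting $j$ if there are none. Then $U_j$ is the limit of an increasing sequence of such sets. So $Q(U_j)\le j/n-\eps$, and (\ref{tail}) applies to $U_j$. If $Q_n(A_x)\ge Q(A_x)+\eps$ for some $x$, then $A_x\subset U_j$ for $j=nQ_n(A_x)$, and therefore $Q_n(U_j)\ge j/n\ge Q(U_j)+\eps$. The same reasoning applies to the complements of the $A_x$. Thus
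\[
P\Big\{\sup_x|Q_n(A_x)-Q(A_x)|>\eps\Big\}\le2ne^{-2n\eps^2}.
\]
For $\eps=2\eps_n$ the right side is $2n^{-7}$, and the Borel-Cantelli lemma gives the first claim. For (\ref{emp}), take $A_x=\{u\le x\wedge y\}$ and $A_x=\{u\wedge y\le x\}$, and use (\ref{norm}).\done

\begin{theorem}
In the model of Section 1, let $k$ have bounded variation on $(r,s)$ and vanish elsewhere, where $-\infty<r<0<s<\infty$. Then for every $0<\tau<\tau_L$,
\begin{equation}\label{T1}
\sup_{0<t\le\tau}\left|\tilde f_n(t)-f_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{1-G(t)}\right|=O\big(b_n^{-1}(n^{-1}\ln n)^{1/2}\big)\quad a.s.
\end{equation}
\end{theorem}

\begin{theorem}
Under the conditions of Theorem 1,
\begin{equation}\label{T2}
\sup_{0<t\le\tau}\left|\tilde h_n(t)-h_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{1-L(t)}\right|=O\big(b_n^{-1}(n^{-1}\ln n)^{1/2}\big)\quad a.s.
\end{equation}
\end{theorem}

\begin{remark}\rm
These are Theorems 1 and 2 of Shi et al.\ (2024). That paper also assumes that $f$ and $g=G'$ are bounded on $[0,\tau]$ and that $\eps_n=o(b_n)$. Neither assumption is needed here.

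Its arXiv text prints $dF_*$ in the definition of $f_n$, but its proof works with $dF$, as we do. The printed form must be a misprint. For i.i.d.\ exponential survival and censoring times, $K_nF(t)-K_nF_*(t)\to f(t)G(t)>0$ at each $t>0$. So (\ref{T1}) shows that the statement centred at $K_nF_*$ is false when $\eps_n=o(b_n)$.
\end{remark}

The same two lemmas remove the factor $b_n^{-1}$ when the densities are bounded slightly beyond $\tau$. The following supplement is an NA analogue of the approximation of Diehl and Stute (1988). It plays no part in the proofs of the theorems.

\begin{proposition}
In addition to the conditions of Theorem 1, suppose that $F$ and $G$ have densities bounded on $[0,\sigma]$ for some $\sigma\in(\tau,\tau_L)$, and that $\eps_n=O(b_n)$. Then the left sides of (\ref{T1}) and (\ref{T2}) are $O((n^{-1}\ln n)^{1/2})$ a.s.
\end{proposition}

In the proofs we fix a sample point at which (\ref{emp}) holds. On $J$ we have $|R_n-R|\le\|L_n-L\|$, and $R(\sigma)>0$. We may therefore take $n$ so large that $R_n(\sigma)\ge R(\sigma)/2$ and $\tau+|r|b_n\le\sigma$.

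\medskip
\noindent\emph{Proof of Theorem 1}~~ By (\ref{model}) and (\ref{est}), on $J$,
\begin{equation}\label{Hid}
d(\hat H_n-H)=\frac1{R_n}\big\{d(F_{*n}-F_*)+(R-R_n)\,dH\big\}.
\end{equation}
The weight $1/R_n$ is monotone, so Lemma 1 gives
\begin{equation}\label{Hrate}
\|\hat H_n-H\|\le\frac{\|F_{*n}-F_*\|+H(\sigma)\|L_n-L\|}{R_n(\sigma)}=O(\eps_n).
\end{equation}

Next, $d\hat S_n(x)=-\hat S_n(x-)\,d\hat H_n(x)$ by (\ref{est}), with $\hat S_n(0-)=1$. Since $H$ is continuous, the product rule gives $d(\hat S_ne^H)(x)=-\hat S_n(x-)e^{H(x)}\,d(\hat H_n-H)(x)$. Integrating over $[0,t]$ and multiplying by $-e^{-H(t)}$, we get
\begin{equation}\label{duhamel}
\hat F_n(t)-F(t)=e^{-H(t)}\int_{[0,t]}\hat S_n(x-)\,e^{H(x\wedge t)}\,d(\hat H_n-H)(x),\qquad t\in J.
\end{equation}
The two weights are monotone in $x$, and they are bounded by $1$ and $e^{H(t)}$. Applying Lemma 1 to each gives $|\hat F_n(t)-F(t)|\le\|\hat H_n-H\|$. Hence, by (\ref{norm}),
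\begin{equation}\label{Frate}
\|\hat F_n-F\|=O(\eps_n).
\end{equation}

Finally, $k$ has bounded variation on the line, so $k=k_1-k_2$ with $k_1,k_2$ nondecreasing and taking values in some $[0,c]$. For $t\le\tau$, the function $x\mapsto k((t-x)/b_n)$ vanishes for $x>\sigma$. Lemma 1 with the weights $k_i((t-x)/b_n)$ therefore gives
\begin{equation}\label{kernel}
\sup_{0<t\le\tau}|K_n\mu(t)|\le2c\,b_n^{-1}\|\mu\|.
\end{equation}
Take $\mu=\hat F_n-F$ and $\mu=F_{*n}-F_*$. By (\ref{Frate}) and (\ref{emp}), both $\tilde f_n-f_n$ and $f_n^*-Ef_n^*$ are $O(b_n^{-1}\eps_n)$ uniformly on $(0,\tau]$. Since $1-G(t)\ge1-L(\tau)>0$ there, (\ref{T1}) follows.\done

\noindent\emph{Proof of Theorem 2}~~ Take $\mu=\hat H_n-H$ and $\mu=F_{*n}-F_*$ in (\ref{kernel}), and use (\ref{Hrate}), (\ref{emp}) and $1-L(t)\ge1-L(\tau)>0$.\done

\noindent\emph{Proof of Proposition 1}~~ Now $R=1-L=(1-F)(1-G)$ on $J$. For the density, put $w_n(x)=\hat S_n(x-)/R_n(x)$ and $w=1/(1-G)$, so that $d\hat F_n=w_n\,dF_{*n}$ and $dF=w\,dF_*$. For the hazard, put $w_n=1/R_n$ and $w=1/(1-L)$, so that $d\hat H_n=w_n\,dF_{*n}$ and $dH=w\,dF_*$. In both cases $w$ is monotone and Lipschitz on $J$, and $\sup_J|w_n-w|=O(\eps_n)$ by (\ref{emp}) and (\ref{Frate}). The expression to be bounded equals
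\[
K_n\big[(w_n-w)F_{*n}\big](t)+K_n\big[(w-w(t))(F_{*n}-F_*)\big](t).
\]

The first term is at most $f_n^*(t)\sup_J|w_n-w|$ in absolute value. This is $O(\eps_n)$, because $f_n^*(t)\le\sup_Jf+O(b_n^{-1}\eps_n)=O(1)$ by (\ref{kernel}).

In the second term, $|w(x)-w(t)|\le Cb_n$ wherever the kernel is nonzero, with $C$ independent of $t$ and $n$. So we may truncate $w-w(t)$ at $\pm Cb_n$. Its positive and negative parts are then monotone with values in $[0,Cb_n]$. By Lemma 1 and (\ref{kernel}), the term is at most $4cC\|F_{*n}-F_*\|=O(\eps_n)$ in absolute value. Both bounds are uniform in $t\in(0,\tau]$.\done

\begin{remark}\rm
The arXiv text of Shi et al.\ (2024) contains some variants of the definitions in Section 1. Theorems 1 and 2 hold for each of them.

(a) The symbol $F_{*n}$ is once defined as $n^{-1}\sum_iI(T_i\le x)$. If $f_n^*$ is formed from this function, bound $f_n^*-Ef_n^*$ by (\ref{kernel}) and Lemma 2 with $A_x=\{u\le x\}$.

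(b) The risk set is also written with $X_i>x$. In that case replace $R_n,R$ by $1-L_n,1-L$. Identity (\ref{model}) still holds because $H$ is continuous. The jumps of $\hat H_n$ on $J$ are eventually less than $1$ by (\ref{Hrate}), so the proof is unchanged.

(c) The estimators are also written with the increments $\delta_{(i)}/(n-i+1)$, where $\delta_{(i)}$ belongs to the $i$th order statistic. Almost surely no failure time equals a censoring time, so the product telescopes over ties to the same $\hat S_n$. The sum lies between $\hat H_n$ and $-\ln\hat S_n$. By (\ref{Hrate}) and (\ref{Frate}), it too is within $O(\eps_n)$ of $H$ on $J$.
\end{remark}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alam, K., Saxena, K. M. L. (1981) Positive dependence in multivariate distributions. \emph{Communications in Statistics - Theory and Methods}, 10, 1183--1196.
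\item Ba, P., Feng, Z., Shi, J., Lyu, Y. (2026) Uniform strong convergence of kernel-type estimators for $m$-LENQD sequences with applications. arXiv:2610.36496.
\item Breslow, N., Crowley, J. (1974) A large sample study of the life table and product limit estimates under random censorship. \emph{The Annals of Statistics}, 2, 437--453.
\item Diehl, S., Stute, W. (1988) Kernel density and hazard function estimation in the presence of censoring. \emph{Journal of Multivariate Analysis}, 25, 299--310.
\item Dubhashi, D., Ranjan, D. (1998) Balls and bins: a study in negative dependence. \emph{Random Structures and Algorithms}, 13, 99--124.
\item F\"oldes, A., Rejt\H{o}, L., Winter, B. B. (1981) Strong consistency properties of nonparametric estimators for randomly censored data, II: Estimation of density and failure rate. \emph{Periodica Mathematica Hungarica}, 12, 15--29.
\item Gill, R. D., Johansen, S. (1990) A survey of product-integration with a view toward application in survival analysis. \emph{The Annals of Statistics}, 18, 1501--1555.
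\item Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.
\item Joag-Dev, K., Proschan, F. (1983) Negative association of random variables with applications. \emph{The Annals of Statistics}, 11, 286--295.
\item Kaplan, E. L., Meier, P. (1958) Nonparametric estimation from incomplete observations. \emph{Journal of the American Statistical Association}, 53, 457--481.
\item Li, Y. M., Pang, W. C., Feng, Z. Q., Li, N. (2024) Asymptotic properties of Kaplan-Meier estimator and hazard estimator for censored survival time with LENQD data. \emph{Statistical Theory and Related Fields}, 8, 107--116.
\item Mielniczuk, J. (1986) Some asymptotic properties of kernel estimators of a density function in case of censored data. \emph{The Annals of Statistics}, 14, 766--773.
\item Nadaraya, E. A. (1965) On non-parametric estimates of density functions and regression curves. \emph{Theory of Probability and Its Applications}, 10, 186--190.
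\item Shao, Q. M. (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{Journal of Theoretical Probability}, 13, 343--356.
\item Shi, J. H., Xu, J. S., Xu, J. F. (2024) Strong asymptotic properties of kernel smoothing estimation for NA random variables with right censoring. \emph{Communications in Statistics - Theory and Methods}, 53, 4531--4541. arXiv:1901.05764 (2019).
\item Wu, Q., Chen, P. (2013) Strong representation results of the Kaplan-Meier estimator for censored negatively associated data. \emph{Journal of Inequalities and Applications}, 2013, article 340.
\item Wu, Y., Yu, W., Wang, X. (2022) Strong representations of the Kaplan-Meier estimator and hazard estimator with censored widely orthant dependent data. \emph{Computational Statistics}, 37, 383--402.
\end{list}

\end{document}
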